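\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Plug-In Estimator of the Entropy Rate\\ at All Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The plug-in estimator of the entropy rate $h$ is $1/k$ times the
  entropy of the empirical distribution of $k$-blocks. For ergodic
  processes over a finite alphabet, it is known to be consistent when
  the sample is longer than $2^{kh}$. We determine its behavior at
  every sample length. For any stationary process over a countable
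  alphabet with finite block entropy $H(k)$, the expected empirical
  entropy of $m$ blocks equals $\E\min\{-\log P(X_1^k),\log m\}$ to
  within $H(k)-kh+1.28$ bits. If the process is ergodic, the empirical
  entropy is almost surely $\min\{kh,\log m\}+o(k)$, uniformly in $m$.
  The largest mean error of this approximation matches the mean error
  in the Shannon-McMillan theorem, up to universal factors and a
  logarithmic term. For finite-alphabet processes with any polynomial
  rate of absolute regularity, we identify the empirical entropy to
  within $o(1)$ bits, and we characterize the sample lengths that
  suffice to estimate $H(k)$ itself. Finally, no label-invariant
  estimator improves on the sample length exponent of the plug-in
  estimator over all ergodic processes.
\end{abstract}

\section{Results}
\label{secResults}

The amount of data needed to estimate entropy is well understood for
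IID observations. The bias and the fluctuations of the plug-in
estimator were analyzed in \cite{AK01,Paninski03}. On an alphabet of
size $S$, better estimators reduce the necessary sample length from
order $S$ to order $S/\log S$ \cite{VV11,JVHW15}. Here we study the
plug-in estimator for dependent data, where much less is known.

Throughout, $(X_i)_{i=-\infty}^{\infty}$ is a stationary process over
a countable alphabet $\X$, and $\log$ is the binary logarithm. We
write $X_i^j=(X_i,\ldots,X_j)$ and
\begin{align}
  p_k(w)=P(X_1^k=w), \qquad Z_k=-\log p_k(X_1^k), \qquad H(k)=\E Z_k.
\end{align}
We always assume that $H(1)<\infty$, so that the entropy rate
$h=\lim_k H(k)/k=\inf_k H(k)/k$ is finite. A sample of length $n\ge k$
contains $m=\floor{n/k}$ consecutive blocks $W_i=X_{(i-1)k+1}^{ik}$.
The plug-in estimator $H(k,X_1^n)$ is the entropy of the empirical
distribution of $W_1,\ldots,W_m$.

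D\k{e}bowski \cite{Debowski16} proved that if the process is ergodic,
$\X$ is finite, and $n(k)\ge 2^{k(h+\epsilon)}$, then
$H(k,X_1^{n(k)})/k$ tends to $h$ in expectation and in probability,
and its lower limit is $h$ almost surely. He asked three questions:
whether the convergence is almost sure, what happens for critical or
random $n(k)$, and whether some other estimator does better for all
ergodic processes.

The first question and a part of the second are covered by the entropy
estimation theorem of Ornstein and Weiss \cite{OW90}. For a finite
alphabet and $h>0$, it gives almost sure convergence when
$n\ge 2^{kh}$, see \cite[Theorem II.3.5]{Shields96}, and see
\cite[Theorem 3.6]{KMSS13} for a version for random fields. It provides
no rate. Error bounds have been obtained under regularity or fast
mixing assumptions \cite{GGG03,CM11,Talata13,SF26}, typically for
samples as long as $\abs{\X}^{2k}$. Short samples were discussed
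heuristically in \cite{LBP09}.

Our first result holds for all $k$ and $n$ and needs neither mixing
nor ergodicity. It compares the plug-in estimator with the truncated
block entropy
\begin{align}
  \Phi(k,m)=\E\min\{Z_k,\log m\}.
\end{align}
Let $c_0=2-\frac12\log e<1.28$ and
\begin{align}
  \Gamma(k,m)=\E\min\left\{c_0,\;3\cdot 2^{-\abs{Z_k-\log m}/2}\right\}.
\end{align}

\begin{theorem}
  \label{theoBias}
  For every stationary process with $H(1)<\infty$ and all $n\ge k\ge 1$,
  \begin{align}
    \label{Bias}
    0\le \Phi(k,m)-\E H(k,X_1^n)
    \le H(k)-\frac{H(mk)}{m}+\Gamma(k,m)
    \le H(k)-kh+c_0.
  \end{align}
\end{theorem}

Both error terms are needed. If all $X_i$ equal a single fair bit, the
difference $\Phi(k,m)-\E H(k,X_1^n)$ and its first upper bound both
tend to $1$ as $m\to\infty$. For fair coin tossing and $m=2^k$, we have
$H(k)=kh$, whereas the difference tends to $\E\log(1+N)>0.82$, where
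$N$ is Poisson with mean $1$.

For ergodic processes we obtain a law of large numbers that is uniform
in the sample length, together with its rate. Put
\begin{align}
  \Delta(k,n)=H(k,X_1^n)-\min\{kh,\log m\},
  \qquad
  \rho(k)=\E(Z_k-kh)^+.
\end{align}

\begin{theorem}
  \label{theoErgodic}
  For every stationary ergodic process with $H(1)<\infty$,
  \begin{align}
    \label{Uniform}
    \lim_{k\to\infty}\sup_{n\ge k}\abs{\Delta(k,n)}/k=0 \text{ a.s.}
  \end{align}
  This remains true if the empirical distribution is formed from all
  $n-k+1$ overlapping blocks. Moreover, for every $k$,
  \begin{align}
    \label{Rate}
    \frac{\rho(k)-\log(2k)}{2}
    \le \sup_{n\ge k}\E\abs{\Delta(k,n)}
    \le 3\rho(k)+c_0.
  \end{align}
  If the $k$-th power of the shift is ergodic, $\log(2k)$ can be
  replaced by $1$.
\end{theorem}

For a finite alphabet, statement (\ref{Uniform}) contains the theorem
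of Ornstein and Weiss, and its part on short samples is akin to their
recurrence theorem \cite{OW93}. What we add is the uniformity over all
$n$, the countable alphabet, and the two-sided bound (\ref{Rate}).
Since $H(k)\ge kh$, we have
$\frac12\E\abs{Z_k-kh}\le\rho(k)\le\E\abs{Z_k-kh}$. Thus (\ref{Rate})
says that for each process, the plug-in estimator converges at the
rate of the Shannon-McMillan theorem for that process.

Theorem \ref{theoErgodic} settles the second question of
\cite{Debowski16} in full. Outside a single null set, for every
sequence $n(k)\ge k$, however it depends on the data,
\begin{align}
  \lim_{k\to\infty}H(k,X_1^{n(k)})/k=h
  \quad\Longleftrightarrow\quad
  \liminf_{k\to\infty}k^{-1}\log n(k)\ge h.
\end{align}
In particular, the choice $n(k)=\max\{k,2^{K(X_1^k)}\}$, with $K$ the
length of a universal code, is strongly consistent.

Theorem \ref{theoBias} also resolves the critical window. Suppose that
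the variables $(Z_k-kh)/\sqrt{k}$ are uniformly integrable and
converge in distribution to $\sigma\xi$, where $\xi$ is standard
normal. Then for $\log n(k)=kh+t\sqrt{k}+o(\sqrt{k})$, inequality
(\ref{Bias}) gives
\begin{align}
  \label{Window}
  \E H(k,X_1^{n(k)})=kh+\sqrt{k}\,\E\min\{\sigma\xi,t\}+o(\sqrt{k}).
\end{align}
At $t=0$ the second term equals $-\sigma\sqrt{k/(2\pi)}$.

It was suggested in \cite{Debowski16}, in view of \cite{MS94}, that
for weakly dependent processes a sample of length $2^{k(h+\epsilon)}$
may suffice to estimate $H(k)$. Our next result treats this problem
without dividing by $k$. Let $\beta(j)$ be the coefficient of absolute
regularity, i.e., the total variation distance between the law of
$(X_{-\infty}^0,X_j^\infty)$ and the product of its two marginals. We
normalize this distance to lie in $[0,1]$. Let $\Psi(k,m)$ be the
expected empirical entropy of $m$ \emph{independent} draws from $p_k$.
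Theorem \ref{theoBias}, applied to an IID process over $\X^k$, gives
\begin{align}
  \label{PsiPhi}
  0\le\Phi(k,m)-\Psi(k,m)\le\Gamma(k,m).
\end{align}

\begin{theorem}
  \label{theoMixing}
  Let $\X$ be finite, let $X_1$ be nonconstant, and let
  $\beta(j)=O(j^{-a})$ for some $a>0$. Then
  \begin{align}
    \label{Additive}
    \lim_{k\to\infty}\sup_{n\ge k}
    \abs{H(k,X_1^n)-\Psi(k,\floor{n/k})}=0 \text{ a.s.}
  \end{align}
  For a nonrandom sequence $n(k)\ge k$, we have
  $H(k,X_1^{n(k)})-H(k)\to 0$ a.s.\ if and only if
  \begin{align}
    \label{Criterion}
    \lim_{k\to\infty}\E\log\left(1+\frac{2^{Z_k}}{\floor{n(k)/k}}\right)=0.
  \end{align}
  For an irreducible aperiodic Markov chain with
  $\sigma^2=\lim_k\Var(Z_k)/k>0$ and
  \begin{align}
    \label{Threshold}
    \log n(k)=kh+(t+o(1))\,\sigma\sqrt{k\ln k},
  \end{align}
  condition (\ref{Criterion}) holds if $t>1$ and fails if $t<1$.
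\end{theorem}

If $\sup_x P(x\le Z_k\le x+1)\to 0$, as happens under a nondegenerate
central limit theorem, then $\sup_m\Gamma(k,m)\to 0$. By
(\ref{PsiPhi}), we may then replace $\Psi$ with $\Phi$ in
(\ref{Additive}). In particular, for the Markov chains above,
expansion (\ref{Window}) holds almost surely for the estimator itself.
Ergodicity alone does not imply (\ref{Additive}), as the process of
period two shows.

We turn to the third question of \cite{Debowski16}. Call an estimator
$\hat h_k:\X^{n(k)}\to\mathbb{R}$ \emph{label-invariant} if
$\hat h_k(x)$ depends only on the set of pairs $(i,j)$ for which
$x_{i+1}^{i+k}=x_{j+1}^{j+k}$. This class contains the plug-in
estimator and the estimators of \cite{VV11,JVHW15}, applied to
overlapping or nonoverlapping $k$-blocks. Some such restriction is
needed to give $k$ a meaning, since otherwise one could pass to
shorter blocks.

\begin{theorem}
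  \label{theoOptimal}
  Let $\X$ be finite, let $n(k)\ge k$, and suppose that
  $R=\liminf_k k^{-1}\log n(k)<\log\abs{\X}$. Let $(\hat h_k)$ be
  label-invariant. Then for every $h\in[R,\log\abs{\X})$, with at most
  one exception, there is a stationary ergodic process over $\X$ with
  entropy rate $h$ for which $\hat h_k(X_1^{n(k)})$ does not converge
  to $h$ in probability.
\end{theorem}

By Theorem \ref{theoErgodic}, the plug-in estimator is consistent for
all ergodic processes with $h\le R$, so its exceptional value is $R$.
Any label-invariant estimator that matches this guarantee must
therefore fail for some process at each entropy rate in
$(R,\log\abs{\X})$.

We leave two problems open:
\begin{enumerate}
\item What is the least constant that can replace $c_0$ on the right
  of (\ref{Bias})? It lies between $0.82$ and $1.28$.
\item How slowly may $\beta(j)$ decay for (\ref{Additive}) to remain
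  true?
\end{enumerate}

Sections \ref{secBias}--\ref{secOptimal} contain the proofs of
Theorems \ref{theoBias}--\ref{theoOptimal}, in this order. There we
abbreviate $\hat H_m=H(k,X_1^{mk})$.

\section{Proof of Theorem \ref{theoBias}}
\label{secBias}

Let $N_j(w)$ be the number of occurrences of $w$ among
$W_1,\ldots,W_j$, and let $\hat p(w)=N_m(w)/m$, so that
$\E\hat p(w)=p_k(w)$. The expectation of $-\hat p(w)\log\hat p(w)$ is
at most $-p_k(w)\log p_k(w)$ by concavity. It is also at most
$p_k(w)\log m$, since a nonzero $\hat p(w)$ is at least $1/m$. Summing
the smaller of the two bounds over $w$ gives
$\E\hat H_m\le\Phi(k,m)$.

For the converse bound, we write the empirical entropy as a sum over
time and decouple each block from its predecessors, at the cost of
their mutual information. Put $F(x)=x\log x$ and $g(x)=F(x+1)-F(x)$
for $x\ge 0$. We have $g(0)=0$ and $g'(x)=\log(1+1/x)$, so $g$ is
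increasing, concave, and subadditive. Also,
\begin{align}
  \label{gUpper}
  g(x)=\log(x+1)+x\log(1+1/x)\le\log(e(x+1)).
\end{align}
Since $F(N)=g(0)+\ldots+g(N-1)$, we obtain the identity
\begin{align}
  \label{Telescope}
  \hat H_m=\log m-\frac1m\sum_w F(N_m(w))
  =\log m-\frac1m\sum_{j=0}^{m-1}g(N_j(W_{j+1})).
\end{align}

The key observation is that even $\psi=2^g$ is concave. Indeed, the
inequality $\ln y\le\sqrt{y}-1/\sqrt{y}$ for $y\ge 1$ gives
\begin{align}
  \label{LogMean}
  \ln\left(1+\frac1x\right)\le\frac{1}{\sqrt{x(x+1)}},
\end{align}
and hence
\begin{align}
  \frac{\psi''(x)}{\psi(x)}=\ln^2\left(1+\frac1x\right)-\frac{1}{x(x+1)}\le 0.
\end{align}

We will use the Donsker-Varadhan inequality \cite{DV75}: if $\varphi$
is bounded and $V'$ is a copy of $V$ independent of $U$, then
\begin{align}
  \E\varphi(U,V)\le I(U;V)+\log\E 2^{\varphi(U,V')}.
\end{align}
Take $U=W_1^j$, $V=W_{j+1}$, and
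$\varphi(U,w)=g(N_j(w))-g(jp_k(w))$. Since $\E N_j(w)=jp_k(w)$ and
$\psi$ is concave,
\begin{align}
  \E 2^{\varphi(U,V')}=\sum_w p_k(w)\frac{\E\psi(N_j(w))}{\psi(jp_k(w))}\le 1.
\end{align}
Therefore
\begin{align}
  \label{Decouple}
  \E g(N_j(W_{j+1}))\le\sum_w p_k(w)g(jp_k(w))+I(W_1^j;W_{j+1}).
\end{align}
By the chain rule, the mutual informations for $j=0,\ldots,m-1$ add up
to $mH(k)-H(mk)$. As $g$ is increasing, we also have
\begin{align}
  \frac1m\sum_{j=0}^{m-1}g(jp)\le G(mp),
  \qquad\text{where}\quad G(\lambda)=\int_0^1 g(s\lambda)\,ds.
\end{align}
Put $\Lambda=m2^{-Z_k}$ and
$\gamma(\lambda)=G(\lambda)-(\log\lambda)^+$. Since
$\log m-(\log\Lambda)^+=\min\{Z_k,\log m\}$, formulas
(\ref{Telescope}) and (\ref{Decouple}) yield
\begin{align}
  \label{AlmostBias}
  \E\hat H_m\ge\Phi(k,m)-\E\gamma(\Lambda)-H(k)+\frac{H(mk)}{m}.
\end{align}

It remains to bound $\gamma$. Direct integration gives
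$\gamma(1)=G(1)=c_0$. On $(0,1]$ the function $\gamma=G$ is
increasing. By (\ref{LogMean}) we have $g'(x)\le x^{-1/2}\log e$, so
on this interval
$\gamma(\lambda)\le g(\lambda)\le 2\lambda^{1/2}\log e$. For
$\lambda\ge 1$, we use $\int_0^1\log s\,ds=-\log e$ to write
\begin{align}
  \gamma(\lambda)=\log e\int_0^1
  \left[(1+s\lambda)\ln\left(1+\frac{1}{s\lambda}\right)-1\right]ds.
\end{align}
The function $(1+x)\ln(1+1/x)$ is decreasing, and by (\ref{LogMean})
it is at most $\sqrt{1+1/x}\le 1+x^{-1/2}$. Hence $\gamma$ decreases
on $[1,\infty)$ and satisfies
$\gamma(\lambda)\le 2\lambda^{-1/2}\log e$ there. Since $2\log e<3$,
we get $\E\gamma(\Lambda)\le\Gamma(k,m)$. Together with
(\ref{AlmostBias}) and $H(mk)\ge mkh$, this proves (\ref{Bias}).

\section{Proof of Theorem \ref{theoErgodic}}
\label{secErgodic}

We work on $\X^{\mathbb{Z}}$ with the shift $T$. Let
$Z_k'=-\log P(X_1^k|X_{-\infty}^0)$ and
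\begin{align}
  V(k,m)=\frac1m\sum_{j=0}^{m-1}
  \left(\abs{Z_k-kh}+\abs{Z_k'-kh}\right)\circ T^{jk}.
\end{align}
We first show that
\begin{align}
  \label{VSmall}
  \lim_{k\to\infty}\max_{0\le s<k}\sup_{m\ge 1}\frac{V(k,m)\circ T^s}{k}=0
  \text{ a.s.}
\end{align}

Following Breiman \cite{Breiman57}, put $f_j=-\log P(X_1|X_{1-j}^0)$
for $0\le j\le\infty$. Then
\begin{align}
  Z_k=\sum_{j=0}^{k-1}f_j\circ T^j,
  \qquad
  Z_k'=\sum_{j=0}^{k-1}f_\infty\circ T^j.
\end{align}
For $H(1)<\infty$, it is known that $f_j\to f_\infty$ a.s.,
$\E\sup_j f_j<\infty$, and $\E f_\infty=h$ \cite{Chung61}. Hence
$d_r=\sup_{j\ge r}\abs{f_j-f_\infty}$ is integrable and $\E d_r\to 0$.
For any $r$ and any $B>0$,
\begin{align}
  \abs{Z_k-Z_k'}\le rB+\sum_{j=0}^{k-1}\left(d_r+(d_0-B)^+\right)\circ T^j.
\end{align}
By ergodicity, coboundaries of bounded functions are dense among the
integrable functions of mean zero. Thus $f_\infty-h=v-v\circ T+u_1$,
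with $v$ bounded and $\E\abs{u_1}$ as small as we wish. This gives
\begin{align}
  \abs{Z_k'-kh}\le 2\|v\|_\infty+\sum_{j=0}^{k-1}\abs{u_1}\circ T^j.
\end{align}
Given $\epsilon>0$, choose $r$, $B$, and $v$ so that
$u=2\abs{u_1}+d_r+(d_0-B)^+$ has $\E u\le\epsilon$. With
$C=4\|v\|_\infty+rB$, we get for all $m\ge 1$ and $0\le s<k$ that
\begin{align}
  V(k,m)\circ T^s\le C+\frac1m\sum_{j=0}^{2mk-1}u\circ T^j
  \le C+2k\sup_{l\ge k}\frac1l\sum_{j=0}^{l-1}u\circ T^j.
\end{align}
By the ergodic theorem, the last supremum tends almost surely to
$\E u\le\epsilon$. This proves (\ref{VSmall}).

Next we bound $\Delta(k,n)$ in terms of $V(k,m)$. Entropy does not
exceed cross entropy, so
\begin{align}
  \label{Gibbs}
  \hat H_m\le\frac1m\sum_{j=0}^{m-1}Z_k\circ T^{jk}.
\end{align}
Since also $\hat H_m\le\log m$, we obtain $\Delta(k,n)\le V(k,m)$.

The lower bound uses a sequential form of the inequality of Barron
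\cite{Barron85}, which also underlies the coding argument of
\cite{Debowski16}. Let $Q_j=P(W_{j+1}|X_{-\infty}^{jk})$, so that
$-\log Q_j=Z_k'\circ T^{jk}$, and put
\begin{align}
  \zeta_j=\frac12\left(1+\frac{N_j(W_{j+1})}{(j+1)Q_j}\right),
  \qquad
  M_m=\prod_{j=0}^{m-1}\zeta_j.
\end{align}
As $\sum_w N_j(w)=j$, we have $\E(\zeta_j|X_{-\infty}^{jk})\le 1$.
Thus $(M_m)$ is a nonnegative supermartingale with $M_0=1$, and
\begin{align}
  \label{Ville}
  P\left(\sup_m M_m>k^3\right)\le k^{-3}.
\end{align}
For $j<m$, we have
\begin{align}
  \frac{N_j(W_{j+1})+1}{m}\le\frac1m+(2\zeta_j-1)Q_j
  \le 2\zeta_j\max\left\{\frac1m,Q_j\right\}.
\end{align}
Combining this with (\ref{gUpper}) and (\ref{Telescope}), we get
\begin{align}
  \hat H_m\ge\frac1m\sum_{j=0}^{m-1}\min\{Z_k'\circ T^{jk},\log m\}
  -\log(2e)-\frac{\log M_m}{m}.
\end{align}
Hence, outside the event in (\ref{Ville}), we have for all $n\ge k$
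that
\begin{align}
  \label{Pathwise}
  \abs{\Delta(k,n)}\le V(k,m)+\log(2e)+3\log k.
\end{align}
The series $\sum_k k\cdot k^{-3}$ converges. By the Borel-Cantelli
lemma, almost surely for all large $k$, inequality (\ref{Pathwise})
holds after composition with each $T^s$, $0\le s<k$. By
(\ref{VSmall}),
\begin{align}
  \label{Shifted}
  \lim_{k\to\infty}\max_{0\le s<k}\sup_{n\ge k}
  \frac{\abs{\Delta(k,n)}\circ T^s}{k}=0 \text{ a.s.},
\end{align}
which includes (\ref{Uniform}).

The empirical distribution of overlapping blocks is a mixture of at
most $k$ shifted nonoverlapping ones, each built from $m$ or
$m-1\ge 1$ blocks. Its entropy exceeds the weighted mean of their
entropies by a number in $[0,\log k]$. Hence (\ref{Shifted}) also
proves the claim about overlapping blocks.

We now prove (\ref{Rate}). Let $\rho'(k)=\E(kh-Z_k)^+$, so that
$\rho(k)-\rho'(k)=H(k)-kh$. From (\ref{Gibbs}) and
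$\hat H_m\le\log m$ we get $\E\Delta(k,n)^+\le\rho(k)$. Since
$\Phi(k,m)\ge\min\{kh,\log m\}-\rho'(k)$, Theorem \ref{theoBias} gives
\begin{align}
  -\E\Delta(k,n)\le\rho'(k)+H(k)-kh+c_0=\rho(k)+c_0.
\end{align}
The identity $\abs{x}=2x^+-x$ now yields the upper bound in
(\ref{Rate}).

For the lower bound, write $e_k=\sup_n\E\abs{\Delta(k,n)}$ and
consider two sample lengths. For $m=\ceil{2^{kh}}$, we have
$kh\le\log m\le kh+1$, and Theorem \ref{theoBias} gives
$\E\hat H_m\le kh-\rho'(k)+1$. Hence
\begin{align}
  \label{LowerOne}
  e_k\ge\rho'(k)-1.
\end{align}
As $m\to\infty$, the frequency $N_m(w)/m$ tends almost surely to
$P(X_1^k=w|\mathcal{I}_k)$, where $\mathcal{I}_k$ is the
$T^k$-invariant $\sigma$-field. Since $T$ is ergodic, $\mathcal{I}_k$
is generated by a partition into at most $k$ sets, up to null sets.
The Fatou lemma gives
$\liminf_m\E\hat H_m\ge H(X_1^k|\mathcal{I}_k)\ge H(k)-\log k$, so
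\begin{align}
  \label{LowerTwo}
  e_k\ge\rho(k)-\rho'(k)-\log k.
\end{align}
If $T^k$ is ergodic, the term $\log k$ is absent. Adding
(\ref{LowerOne}) and (\ref{LowerTwo}) completes the proof.

\section{Proof of Theorem \ref{theoMixing}}
\label{secMixing}

We may assume that $a\le 1$. Fix $q=\ceil{21/a}$. The letter $C$
denotes constants that depend only on the process. For $m\le k^q$, we
will show that almost all blocks are distinct. For $m\ge k^q$, we will
show that $\E\hat H_m$ is close to $\Psi(k,m)$ and that $\hat H_m$ is
close to $\E\hat H_m$.

\emph{Short samples.} Let $B\subset\X^K$ be a set of at most $K^{q+2}$
words, which may depend on $X_{-\infty}^0$. We claim that
\begin{align}
  \label{Guess}
  P(X_1^K\in B)\le CK^{-a/2}.
\end{align}
It suffices to consider large $K$. Put $\theta=\max_x p_1(x)<1$,
$r=\ceil{(q+3)\log K/\log(1/\theta)}$, and $l=\floor{K/r}$. The law of
$(X_{-\infty}^0,X_l,X_{2l},\ldots,X_{rl})$ is within distance
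$r\beta(l)$ of the product of its $r+1$ marginals. Under the product
law, the probability that $X_l,\ldots,X_{rl}$ agree with the
corresponding symbols of some word in $B$ is at most
$K^{q+2}\theta^r\le 1/K$. Since $r\beta(l)=O(K^{-a}\log^2K)$, claim
(\ref{Guess}) follows.

Let $\nu(k,m)$ be the fraction of indices $i\le m$ for which
$W_i\in\{W_1,\ldots,W_{i-1}\}$. By (\ref{gUpper}), (\ref{Telescope}),
and $g(0)=0$,
\begin{align}
  \label{Repeats}
  0\le\log m-\hat H_m\le\nu(k,m)\log(em).
\end{align}
For $m\le k^q$, inequality (\ref{Guess}) gives
$\E\nu(k,m)\le Ck^{-a/2}$. The same bound holds for independent draws
from $p_k$, by conditioning on the earlier draws and using a nonrandom
$B$. Hence
\begin{align}
  \label{ShortMeans}
  \max_{m\le k^q}\abs{\log m-\E\hat H_m}\to 0,
  \qquad
  \max_{m\le k^q}\abs{\log m-\Psi(k,m)}\to 0.
\end{align}

To get an almost sure bound, let $K$ be the power of two with
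$2K\le k<4K$, and let $J=(4K)^{q+1}$. Let $E_K$ be the event that
$X_1^K$ occurs in $X_{-J}^0$. By (\ref{Guess}),
$P(E_K)\le CK^{-a/2}$. If $i\le k^q$ and $W_i$ repeats an earlier
block, then $\mathbf{1}_{E_K}\circ T^j=1$ for all
$(i-1)k\le j\le ik-K$. There are more than $k/2$ such $j$. Therefore
\begin{align}
  \max_{m\le k^q}\nu(k,m)\le
  2\sup_{l\ge 1}\frac1l\sum_{j=0}^{l-1}\mathbf{1}_{E_K}\circ T^j.
\end{align}
By the maximal ergodic inequality, this supremum exceeds $K^{-a/4}$
with probability at most $CK^{-a/4}$, which is summable over powers of
two. So the left side is almost surely $O(k^{-a/4})$. With
(\ref{Repeats}) and (\ref{ShortMeans}), this gives
\begin{align}
  \label{Short}
  \max_{m\le k^q}\abs{\hat H_m-\Psi(k,m)}\to 0 \text{ a.s.}
\end{align}

\emph{Independent groups.} Suppose that two distributions $p$ and $p'$
each have at most $D$ atoms and are within total variation distance
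$\delta\le 1$. The Fano inequality, applied to a maximal coupling,
gives
\begin{align}
  \label{Fano}
  \abs{H(p)-H(p')}\le\delta\log(eD/\delta).
\end{align}
The right side is increasing and concave in $\delta\in[0,1]$. Below we
take $D=\min\{m,\abs{\X}^k\}$.

We now use the classical blocking method of Bernstein. Let $d\ge 2$ be
an integer with $d^3\le m$, and put $b=d^2$ and $r=\floor{m/(b+d)}$.
From $W_1,\ldots,W_m$, retain $r$ groups $U_1,\ldots,U_r$ of $b$
consecutive blocks, separated by gaps of $d$ blocks. The discarded
fraction is at most $(rd+b+d)/m\le 3/d$. By repeated use of Berbee's
coupling lemma \cite{Berbee79}, on an enlarged probability space there
are independent $U_1^*,\ldots,U_r^*$ such that $U_i^*$ has the law of
$U_i$ and $P(U_i^*\ne U_i)\le\beta(d)$.

Let $H^*$ be the empirical entropy of the $rb$ blocks in
$U_1^*,\ldots,U_r^*$. Their empirical distribution is within expected
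distance $3/d+\beta(d)\le Cd^{-a}$ of that of $W_1,\ldots,W_m$. By
(\ref{Fano}) and the Jensen inequality,
\begin{align}
  \label{Coupling}
  \E\abs{\hat H_m-H^*}\le Cd^{-a}\log(dD).
\end{align}
Discarding the same fraction of an independent sample gives
\begin{align}
  \label{CouplingPsi}
  \abs{\Psi(k,m)-\Psi(k,rb)}\le Cd^{-a}\log(dD).
\end{align}

\emph{The mean for long samples.} Take $d=\ceil{k^{2/a}}$. For large
$k$, we have $d^3\le k^q$. Since $D\le\abs{\X}^k$, the bounds
(\ref{Coupling}) and (\ref{CouplingPsi}) tend to zero uniformly in
$m\ge k^q$.

To compare $\E H^*$ with $\Psi(k,rb)$, we follow Lindeberg and replace
the groups $U_i^*$, one at a time, with groups of $b$ independent
draws from $p_k$. Since $g$ is increasing and subadditive, for
integers $N,y\ge 0$ we have
\begin{align}
  0\le F(N+y)-F(N)-yg(N)=\sum_{j=0}^{y-1}[g(N+j)-g(N)]\le F(y).
\end{align}
Fix a word $w$ and one replacement. Let $Y_w$ and $Y_w'$ count $w$ in
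the old and the new group, and let $N$ count $w$ in the other groups.
Then $N$ is independent of $Y_w$ and $Y_w'$, and
$\E Y_w=\E Y_w'=bp_k(w)$. The linear terms cancel in expectation, so
\begin{align}
  \abs{\E F(N+Y_w)-\E F(N+Y_w')}\le\E F(Y_w)+\E F(Y_w').
\end{align}
We sum over $w$ and over the $r$ replacements and divide by $rb$. By
the first equality in (\ref{Telescope}),
\begin{align}
  \abs{\E H^*-\Psi(k,rb)}\le[\log b-\E\hat H_b]+[\log b-\Psi(k,b)].
\end{align}
The right side does not depend on $m$, and it tends to zero by
(\ref{ShortMeans}) because $b\le k^q$. Thus
\begin{align}
  \label{LongMean}
  \sup_{m\ge k^q}\abs{\E\hat H_m-\Psi(k,m)}\to 0.
\end{align}

\emph{Fluctuations for long samples.} Now let $m\ge 8$ and take
$d=\floor{m^{1/3}}$, so that $r\ge d-1$. By (\ref{Fano}), changing one
group changes $H^*$ by at most $Cr^{-1}\log m$. As in the IID case
\cite{AK01}, the Efron-Stein inequality gives
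$\Var H^*\le Cr^{-1}\log^2m$. With (\ref{Coupling}), we obtain for all
$k$ that
\begin{align}
  \E\abs{\hat H_m-\E\hat H_m}\le C(m^{-a/3}+m^{-1/6})\log m\le Cm^{-a/7}.
\end{align}
For $m=j^q$, this is at most $Cj^{-3}$, and
$\sum_k\sum_{j\ge k}j^{-3}<\infty$. Hence
$\sup_{j\ge k}|\hat H_{j^q}-\E\hat H_{j^q}|\to 0$ almost surely as
$k\to\infty$. For $j^q\le m<(j+1)^q$, passing from $m$ to $j^q$ blocks
discards a fraction of at most $q/j$. So (\ref{Fano}) gives the
nonrandom bound $|\hat H_m-\hat H_{j^q}|\le Cj^{-1}\log j$. Therefore
\begin{align}
  \label{LongFluct}
  \sup_{m\ge k^q}\abs{\hat H_m-\E\hat H_m}\to 0 \text{ a.s.}
\end{align}
Statements (\ref{Short}), (\ref{LongMean}), and (\ref{LongFluct})
prove (\ref{Additive}).

\emph{Estimation of block entropy.} Let $m=\floor{n(k)/k}$. By
(\ref{Additive}), we must show that (\ref{Criterion}) is equivalent to
$H(k)-\Psi(k,m)\to 0$. Let $B_w$ be binomial with parameters $m-1$ and
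$p_k(w)$. Conditioning on one of the $m$ independent draws gives
\begin{align}
  H(k)-\Psi(k,m)=\sum_w p_k(w)\E\log\frac{1+B_w}{mp_k(w)}.
\end{align}
Put $\lambda=mp_k(w)$. We have $\E(1+B_w)\le 1+\lambda$ and
$\E[\lambda/(1+B_w)]=1-(1-p_k(w))^m$. For large $k$, inequality
(\ref{Guess}) gives $p_k(w)\le 1/2$ for all $w$, so that
$(1-p_k(w))^m\ge 4^{-\lambda}$. Two applications of the Jensen
inequality yield
\begin{align}
  \label{TwoJensen}
  -\log(1-4^{-\lambda})\le\E\log\frac{1+B_w}{\lambda}
  \le\log\left(1+\frac1\lambda\right).
\end{align}
The upper bound shows that (\ref{Criterion}) is sufficient. Both
bounds in (\ref{TwoJensen}) are positive and continuous, their ratio
tends to $1$ as $\lambda\to 0$, and the upper one vanishes at
infinity. So for each $\epsilon>0$ there is a $C_\epsilon$ with
$\log(1+1/\lambda)\le\epsilon-C_\epsilon\log(1-4^{-\lambda})$ for all
$\lambda>0$. Hence (\ref{Criterion}) is also necessary.

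For an irreducible aperiodic Markov chain, $\beta(j)$ decays
exponentially. The Perron-Frobenius theorem, applied to the transition
matrix with entries raised to the power $1-s\log e$, gives the
standard expansion
\begin{align}
  \label{Perron}
  \ln\E e^{s(Z_k-kh)}=k\sigma^2s^2/2+O(k\abs{s}^3+1),
\end{align}
uniformly for $s$ near zero. Assume (\ref{Threshold}) with $t>1$, and
put $s=(\log m-kh)/(k\sigma^2)$. For $0<s\le\ln 2$ and all real $x$,
we have $\log(1+2^x)\le e^{sx}/s$. Hence, for large $k$,
\begin{align}
  \E\log(1+2^{Z_k}/m)\le s^{-1}\E e^{s(Z_k-\log m)}
  =k^{(1-t^2)/2+o(1)}\to 0.
\end{align}
If $t<1$, choose $t'$ with $\max\{t,0\}<t'<1$. By (\ref{Perron}) and
the G\"artner-Ellis theorem with speed $\ln k$
\cite[Section 2.3]{DZ98},
\begin{align}
  P\left(Z_k-kh>t'\sigma\sqrt{k\ln k}\right)=k^{-t'^2/2+o(1)}.
\end{align}
Thus $\E(Z_k-\log m)^+\ge k^{(1-t'^2)/2+o(1)}\to\infty$, and
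(\ref{Criterion}) fails.

\section{Proof of Theorem \ref{theoOptimal}}
\label{secOptimal}

Call a word $k$-repeat-free if its subwords of length $k$ at different
positions are all distinct. A label-invariant estimator cannot tell
such samples apart. Samples without repeats were used by Gagie
\cite{Gagie09} in a lower bound for Markov sources, and the growth
rate of the number of repeat-free words was found in \cite{EGYM21}. We
need a single ergodic process of prescribed entropy rate whose samples
are repeat-free at infinitely many scales.

Let $y_k$ be the common value of $\hat h_k$ on the $k$-repeat-free
words of length $n(k)$, with $y_k=0$ if there are none. Choose an
infinite set $\mathcal{K}$ along which $k^{-1}\log n(k)\to R$ and
$y_k\to y\in[-\infty,\infty]$. For each $h\in[R,\log\abs{\X})$, we
will construct an ergodic process with entropy rate $h$ and numbers
$k_1<k_2<\ldots$ in $\mathcal{K}$ such that
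\begin{align}
  \label{RepeatFree}
  P\left(X_1^{n(k_j)}\text{ is $k_j$-repeat-free}\right)\ge 1-1/k_j.
\end{align}
Along $(k_j)$, the estimator then tends to $y$ in probability. This
proves the theorem, with $y$ as the only possible exception.

Fix numbers $\log\abs{\X}>h_1>h_2>\ldots$ tending to $h$. We construct
sets of words
\begin{align}
  \label{SizeA}
  A_j\subset\X^{L_j},\qquad\abs{A_j}=\ceil{2^{h_jL_j+1}}.
\end{align}
For a large $L_1$, let $A_1$ be any set of this size. Given $A_j$,
write $L=L_j$ and $\alpha=\abs{A_j}$. For $k\in\mathcal{K}$, put
$M=kn(k)$ and $r=\floor{k/L}-1$. Along $\mathcal{K}$, we have
$ML=2^{k(R+o(1))}$, whereas $(\alpha/2)^r\ge 2^{h_j(k-2L)}$ and
$h_j>R$. So we can choose $k=k_j$, larger than the earlier choices,
such that $r\ge 1$ and
\begin{align}
  \label{ChoiceK}
  ML\le\tfrac12(\alpha/2)^r,
  \qquad
  2^{h_jML}\ge\ceil{2^{h_{j+1}ML+1}}.
\end{align}

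Let $b_t$ be the number of $k$-repeat-free concatenations of $t$ words
from $A_j$, with $b_0=1$. Using the counting method of Rosenfeld
\cite{Rosenfeld20}, we show by induction that
\begin{align}
  \label{Growth}
  b_{t+1}\ge(\alpha/2)\,b_t,\qquad 0\le t<M.
\end{align}
There are $\alpha b_t$ ways to append a word of $A_j$ to a repeat-free
concatenation of $t$ words. Suppose that the result $x$ has a repeat.
The later occurrence must end at a position $l$ with
$tL<l\le(t+1)L$. Hence for some $1\le s\le l-k$, we have
$x_i=x_{i-s}$ for all $l-k<i\le l$. Since $k\ge(r+1)L$, we have
$l-k\le(t-r)L$. It follows that $t>r$ and that
\begin{align}
  x_i=x_{i-s}\quad\text{for all }(t-r)L<i\le tL.
\end{align}
Thus $x$ is determined by its first $t-r$ words, the number $s\le ML$,
and its last word. By the induction hypothesis and (\ref{ChoiceK}),
the number of such $x$ is at most
\begin{align}
  b_{t-r}ML\alpha\le(\alpha/2)^{-r}b_tML\alpha\le\alpha b_t/2.
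\end{align}
This proves (\ref{Growth}). Hence $b_M\ge(\alpha/2)^M\ge 2^{h_jML}$.
Put $L_{j+1}=ML$. By (\ref{ChoiceK}), we can choose a set $A_{j+1}$ of
the size required in (\ref{SizeA}) that consists of $k_j$-repeat-free
concatenations of words from $A_j$.

Let $\Sigma_j$ be the subshift of all two-sided sequences that can be
parsed into words of $A_j$. These subshifts are nested, and their
topological entropies $L_j^{-1}\log\abs{A_j}$ are at least $h$ and
tend to $h$. Put $\Sigma=\bigcap_j\Sigma_j$. By compactness, for each
$l$ the subshifts $\Sigma$ and $\Sigma_j$ have the same words of
length $l$ once $j$ is large. So $\Sigma$ has at least $2^{hl}$ such
words, and its topological entropy is exactly $h$. Every nonempty
subshift over a finite alphabet carries an ergodic measure whose
entropy rate equals its topological entropy
\cite[Chapter 8]{Walters82}. Let $P$ be such a measure on $\Sigma$.

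Each sequence in $\Sigma$ can be parsed into words of $A_{j+1}$. The
windows of length $n(k_j)$ that do not lie within one of these words
have density at most $n(k_j)/L_{j+1}\le 1/k_j$, and all other windows
are $k_j$-repeat-free. The ergodic theorem now gives
(\ref{RepeatFree}).

\begin{thebibliography}{99}

\bibitem{AK01} A.~Antos and I.~Kontoyiannis, ``Convergence properties
  of functional estimates for discrete distributions,'' \emph{Random
  Struct. Algorithms}, vol.~19, pp. 163--193, 2001.

\bibitem{Paninski03} L.~Paninski, ``Estimation of entropy and mutual
  information,'' \emph{Neural Comput.}, vol.~15, pp. 1191--1253, 2003.

\bibitem{VV11} G.~Valiant and P.~Valiant, ``Estimating the unseen: An
  $n/\log(n)$-sample estimator for entropy and support size, shown
  optimal via new CLTs,'' in \emph{Proc. STOC}, 2011, pp. 685--694.

\bibitem{JVHW15} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman,
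  ``Minimax estimation of functionals of discrete distributions,''
  \emph{IEEE Trans. Inform. Theory}, vol.~61, pp. 2835--2885, 2015.

\bibitem{Debowski16} {\L}.~D\k{e}bowski, ``Consistency of the plug-in
  estimator of the entropy rate for ergodic processes,'' 2016,
  arXiv:1601.06014.

\bibitem{OW90} D.~S. Ornstein and B.~Weiss, ``How sampling reveals a
  process,'' \emph{Ann. Probab.}, vol.~18, pp. 905--930, 1990.

\bibitem{Shields96} P.~C. Shields, \emph{The Ergodic Theory of
  Discrete Sample Paths}. American Mathematical Society, 1996.

\bibitem{KMSS13} T.~Kr\"uger, G.~Mont\'ufar, R.~Seiler, and
  R.~Siegmund-Schultze, ``Universally typical sets for ergodic sources
  of multidimensional data,'' \emph{Kybernetika}, vol.~49,
  pp. 868--882, 2013.

\bibitem{GGG03} D.~Gabrielli, A.~Galves, and D.~Guiol, ``Fluctuations
  of the empirical entropies of a chain of infinite order,'' 2003,
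  arXiv:cond-mat/0308508.

\bibitem{CM11} J.-R. Chazottes and C.~Maldonado, ``Concentration
  bounds for entropy estimation of one-dimensional Gibbs measures,''
  \emph{Nonlinearity}, vol.~24, pp. 2371--2381, 2011.

\bibitem{Talata13} Z.~Talata, ``Divergence rates of Markov order
  estimators and their application to statistical estimation of
  stationary ergodic processes,'' \emph{Bernoulli}, vol.~19,
  pp. 846--885, 2013.

\bibitem{SF26} J.~O. Santana and R.~F. Ferreira, ``Concentration of
  empirical entropy and transfer entropy for non-regular chains with
  unbounded memory,'' 2026, arXiv:2609.32713.

\bibitem{LBP09} A.~Lesne, J.-L. Blanc, and L.~Pezard, ``Entropy
  estimation of very short symbolic sequences,'' \emph{Phys. Rev. E},
  vol.~79, 046208, 2009.

\bibitem{OW93} D.~S. Ornstein and B.~Weiss, ``Entropy and data
  compression schemes,'' \emph{IEEE Trans. Inform. Theory}, vol.~39,
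  pp. 78--83, 1993.

\bibitem{MS94} K.~Marton and P.~C. Shields, ``Entropy and the
  consistent estimation of joint distributions,'' \emph{Ann. Probab.},
  vol.~22, pp. 960--977, 1994.

\bibitem{DV75} M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic
  evaluation of certain Markov process expectations for large time,
  I,'' \emph{Comm. Pure Appl. Math.}, vol.~28, pp. 1--47, 1975.

\bibitem{Breiman57} L.~Breiman, ``The individual ergodic theorem of
  information theory,'' \emph{Ann. Math. Statist.}, vol.~28,
  pp. 809--811, 1957.

\bibitem{Chung61} K.~L. Chung, ``A note on the ergodic theorem of
  information theory,'' \emph{Ann. Math. Statist.}, vol.~32,
  pp. 612--614, 1961.

\bibitem{Barron85} A.~R. Barron, ``Logically smooth density
  estimation,'' Ph.D. dissertation, Stanford University, 1985.

\bibitem{Berbee79} H.~C.~P. Berbee, \emph{Random Walks with Stationary
  Increments and Renewal Theory}. Amsterdam: Mathematisch Centrum,
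  1979.

\bibitem{DZ98} A.~Dembo and O.~Zeitouni, \emph{Large Deviations
  Techniques and Applications}, 2nd~ed. Springer, 1998.

\bibitem{Gagie09} T.~Gagie, ``A lower bound on the complexity of
  approximating the entropy of a Markov source,'' 2009,
  arXiv:0912.5079.

\bibitem{EGYM21} O.~Elishco, R.~Gabrys, E.~Yaakobi, and M.~M\'edard,
  ``Repeat-free codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~67,
  pp. 5749--5764, 2021.

\bibitem{Rosenfeld20} M.~Rosenfeld, ``Another approach to
  non-repetitive colorings of graphs of bounded degree,''
  \emph{Electron. J. Combin.}, vol.~27, no.~3, P3.43, 2020.

\bibitem{Walters82} P.~Walters, \emph{An Introduction to Ergodic
  Theory}. Springer, 1982.

\end{thebibliography}

\end{document}
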